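# Block Size for the Bootstrapped Empirical Process under Severe Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the block sizes $b$ for which a Gaussian limit of the empirical process forces validity of the moving blocks bootstrap when the mixing coefficients are not summable. For Vapnik–Chervonenkis classes of sets and $\beta$-mixing of order $n^{-\nu}$, $0<\nu\le1$, the exact condition is $b/n^{1-\nu/2}\to\infty$. If $\nu<1$ and the second moment of the supremum norm also converges, it is $\liminf b/n^{1/(1+\nu)}>0$. Both criteria extend to slower rates. For $\alpha$-mixing and multivariate empirical distribution functions with continuous marginals and a continuous limit, the same two exponents are critical, provided that the scalar central limit theorem holds at some polynomial rate. In this last setting, a bounded moment of the norm of order above two makes every block size with $b\to\infty$, $b=o(n)$ valid, for every $\nu>0$.

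*Keywords:* Block size; Bootstrap; Empirical process; Mixing sequences; Weak convergence.

## 1. INTRODUCTION

For independent data, the bootstrap of an empirical process works whenever the process has a Gaussian limit; see Giné and Zinn (1990). For stationary data one uses the moving blocks bootstrap (MBB) of Künsch (1989), which joins $k=[n/b]$ randomly chosen blocks of length $b$. Radulović (1996a) showed that for the mean of a strongly mixing sequence, the CLT with normalization by the standard deviation again suffices. No mixing rate is needed, and any $b\to\infty$ with $b=o(n)$ will do. See also Tewes, Politis and Nordman (2019).

Much more has been required for empirical processes. We refer to Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994), Radulović (1996b, 1998) and Peligrad (1998), and to Radulović and Wegkamp (2018) for a review. The explicit mixing rates in these papers are summable, and the block size is bounded from above. Kim (1999) treated $\alpha_n=O(n^{-\nu})$ with $1<\nu<2$, and obtained validity for $b=O(n^\mu)$, $\mu<1/[3(3-\nu)]$. He observed that this range shrinks as the dependence grows, although stronger dependence ought to call for longer blocks. He attributed the difficulty to the dependence lost where blocks are joined. For failure under long range dependence, see Lahiri (1993).

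In this paper we measure the cost of the joints. For $\nu>1$ they impose no restriction on $b$. For $\nu\le1$ we assume that the empirical process has a Gaussian limit, and ask when the MBB must reproduce it. The restriction is then a *lower* bound on $b$, which grows with the dependence. We find it exactly under $\beta$-mixing. Under $\alpha$-mixing we find its exponent, given a polynomial rate in the scalar CLT.

## 2. PRELIMINARIES AND RESULTS

Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary with values in a Polish space. Let $\alpha_m\le\beta_m$ be the strong mixing and absolute regularity coefficients between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge m)$. Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$; for half-lines and orthants, countability is no restriction. Write $\|\cdot\|$ for the norm of $l^\infty(\mathcal F)$, and put
$$S_{u,v}(f)=\sum_{u<i\le v}\big(f(X_i)-Ef(X_0)\big),\qquad S_m=S_{0,m},\qquad Z_n=S_n/\sqrt n .$$

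Throughout, $b=b_n\to\infty$, $b=o(n)$ and $k=[n/b]$. Let $Y_i$ be the centered sum over the block $X_i,\dots,X_{i+b-1}$, with indices taken modulo $n$. Let $I=(I_1,\dots,I_k)$ be iid uniform on $\{1,\dots,n\}$ and independent of the data. The bootstrapped empirical process is
$$Z_n^*=\frac1{\sqrt{kb}}\sum_{l=1}^k\Big(Y_{I_l}-\frac bnS_n\Big). \tag{2.1}$$
We write $P^*$ and $E^*$ for probability and expectation given the data. Our hypotheses are the following.

- **(D)** $Z_n$ converges weakly in $l^\infty(\mathcal F)$ to a tight centered Gaussian process $G$.
- **(U)** The variables $\|Z_n\|^2$ are uniformly integrable.
- **(M)** $\sup_nE\|Z_n\|^p<\infty$ for some $p>2$.

Under (D), condition (U) means that $E\|Z_n\|^2\to E\|G\|^2$. Put $\rho(f,g)^2=E(G(f)-G(g))^2$. The MBB is *valid* if the bounded Lipschitz distance between the conditional law of $Z_n^*$ and the law of $G$ tends to $0$ in outer probability.

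A *rate* is a nonincreasing function $a:(0,\infty)\to(0,\infty)$ such that $a(x)\to0$ as $x\to\infty$ and $xa(x)$ is nondecreasing. Examples are $x^{-\nu}$ with $0<\nu\le1$, and $1/\log(e+x)$. Every sequence tending to $0$ is dominated by a rate.

**Theorem 2.1.** *Let $a$ be a rate. The following are equivalent.*

1. *$k\,a(\sqrt n)\to0$.*
2. *The MBB is valid whenever $\beta_m=O(a(m))$, $\mathcal F$ is a Vapnik–Chervonenkis class of sets, and (D) holds.*

**Theorem 2.2.** *Let $a$ be a rate such that $x^\nu a(x)$ is nondecreasing for some $\nu<1$. The following are equivalent.*

1. *$k\,a(b)$ is bounded.*
2. *The MBB is valid whenever $\beta_m=O(a(m))$ and (D) and (U) hold.*

In both theorems, necessity is shown with half-lines and uniformly distributed observations.

For $\alpha$-mixing we take $X_i\in[0,1]^d$ with uniform marginals, which covers continuous marginals by the usual transformation. We take $\mathcal F=\{1_{[0,t]}\}$ and write $t$ for $1_{[0,t]}$. One more condition is used.

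- **(R)** For some $\gamma>0$, uniformly in $s,t$ and $|\theta|\le n^\gamma$,
$$Ee^{i\theta(Z_n(t)-Z_n(s))}=e^{-\theta^2\rho(s,t)^2/2}+O(n^{-\gamma}).$$

Any polynomial rate in the bounded Lipschitz metric for these scalar variables, uniform in $s,t$, implies (R).

**Theorem 2.3.** *In this setting, suppose that $\alpha_m=O(m^{-\nu})$ for some $0<\nu\le1$, and that (D) holds with a continuous limit. The MBB is valid in each of the following cases.*

*(a) (R) holds and $b\ge n^\mu$ for some $\mu>1-\nu/2$.*

*(b) (R) and (U) hold and $b\ge n^\mu$ for some $\mu>1/(1+\nu)$.*

*(c) (M) holds, with no further condition on $b$.*

*For $b=[n^\mu]$, (a) is false if $\mu\le1-\nu/2$, and (b) is false if $\nu<1$ and $\mu<1/(1+\nu)$.*

**Corollary 2.1.** *In the same setting, if $\alpha_m=O(m^{-\nu})$ for some $\nu>1$, then the MBB is valid for every $b\to\infty$ with $b=o(n)$.*

The corollary removes the bounds on $b$ in Radulović (1998) and Kim (1999). For $a(x)=x^{-\nu}$ with $\nu<1$, the theorems give three regimes. Weak convergence alone requires $b/n^{1-\nu/2}\to\infty$. Convergence of second moments lowers the requirement to $b\ge cn^{1/(1+\nu)}$. For distribution functions, any higher moment removes it. At $\nu=1/2$, for example, the critical sizes are $n^{3/4}$ and $n^{2/3}$.

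Thus severe dependence does require long blocks, and in the first two regimes the customary order $n^{1/3}$ is too short. The reason is that a fluctuation which the sequence later reverses leaves no trace in $Z_n$, but a joint can separate it from its reversal. In the second regime the finite dimensional distributions converge for every $b$, as for the mean, and only tightness is lost.

We do not know whether (R) can be dropped from Theorem 2.3 (a) and (b). The case $a(x)=1/x$ is not covered by Theorem 2.2.

## 3. PROOF OF THEOREMS

Constants $c,C>0$ may change from line to line. The $\sigma$'s are independent random signs, independent of everything else. We use five known facts.

**(F1)** If $U,V$ are real and generate $\sigma$-fields with mixing coefficient $\alpha$, then $|Cov(U,V)|\le8\alpha^{1-2/p}\|U\|_p\|V\|_p$ for $2<p\le\infty$ (Davydov's inequality).

**(F2)** Let $V$ be a sum of independent symmetric vectors $V_j$, and $|\cdot|$ a seminorm. If $P(|V|>x)\le1/24$, then $E|V|\le6E\max|V_j|+6x$ (Hoffmann-Jørgensen's inequality; Ledoux and Talagrand (1991), Proposition 6.8).

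**(F3)** For any $q$, there is a copy $(X_i')_{1\le i\le q}$ of $(X_i)_{1\le i\le q}$ that is independent of $(X_i)_{i\le0}$ and is a function of $(X_i)_{i\le q}$ and an independent uniform variable. It can be chosen so that the last index $R$ of disagreement ($0$ if there is none) satisfies $P(R\ge m)\le\beta_m$ for all $m\ge1$. See Goldstein (1979), Berbee (1979) and Rio (2017), Theorem 5.1.

**(F4)** For a Vapnik–Chervonenkis class of sets and finite signed measures $\mu_j$, $E\|\sum\sigma_j\mu_j\|\le C(\sum\|\mu_j\|_{TV}^2)^{1/2}$ (Pisier (1984)).

**(F5)** Let $H$ be a centered Gaussian process on a finite set $T$, with canonical metric $\varrho$. There are sets $T_m\subset T$ with $|T_m|\le2^{2^m}$ and $\sup_t\sum_{m\ge0}2^{m/2}\varrho(t,T_m)\le CE\sup H$ (the majorizing measure theorem; Talagrand (2021)).

The first lemma uses Ottaviani's argument, which Bücher (2015) and Dedecker et al. (2026) also apply under $\alpha$-mixing.

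**Lemma 3.1.** *For $m,r\ge1$ and $x>0$, put $\Delta=\max_{j\le rm}P(\|S_j\|>x/8)+r\alpha_{[x/4]+1}$. Then $P(\max_{j\le r}\|S_{jm}\|>x/2)\le4\Delta$. If $\Delta\le1/4$, then also $rP(\|S_m\|>2x)\le4\Delta$.*

**Proof of Lemma 3.1.** We may assume $\Delta\le1/4$. Let $q=[x/4]$, let $E_j$ be the event that $j$ is the first index with $\|S_{jm}\|>x/2$, and put $u=\sum_{j\le r}P(E_j)$. If $E_j$ occurs and $\|S_{jm+q,rm}\|\le x/8$, then $\|S_{rm}\|>x/8$. Summing over $j$ and using mixing gives $u(1-\Delta)\le\Delta$. Hence $u\le4\Delta/3\le1/3$.

Conversely, $E_j$ occurs if no earlier $E_i$ does and $\|S_{(j-1)m+q,\,jm+q}\|>2x$. Thus $u\ge r(1-u)P(\|S_m\|>2x)-\Delta$, which gives the second claim. □

For a function $|h|\le1$, write $\varphi_m(\theta)=E\exp(i\theta S_m(h)/\sqrt n)$.

**Lemma 3.2.** *If $\alpha_m=O(a(m))$, then $|\varphi_{rm}(\theta)-\varphi_m(\theta)^r|\le Cr(1+\theta^2)a(\sqrt n)$, uniformly in $h,r,m,n$.*

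**Proof of Lemma 3.2.** Put $U_u=\exp(i\theta S_{-m,-u}(h)/\sqrt n)$ and $V_v=\exp(i\theta S_{v,m'}(h)/\sqrt n)$, with empty sums equal to $0$. Let $q=\lceil\sqrt n\rceil$. With $Cov$ taken bilinear,
$$\varphi_{m+m'}-\varphi_m\varphi_{m'}=\sum_{0\le u,v<q}Cov(U_u-U_{u+1},V_v-V_{v+1})+Cov(U_q,V_0)+Cov(U_0-U_q,V_q).$$
Each one-step difference is bounded by $2|\theta|/\sqrt n$. By (F1) the right side is at most
$$C\theta^2n^{-1}\sum_{i\le2q}i\alpha_i+C\alpha_q\le C(1+\theta^2)a(\sqrt n).$$
Apply this $r-1$ times. □

Let $\psi(y)=y\,1\{\|y\|\le\sqrt n\}$.

**Lemma 3.3.** *Assume (D). Assume also either that $\alpha_m=O(a(m))$ and $ka(\sqrt n)\to0$, or that $\alpha_m\to0$ and (U) holds. Then for $0<x\le\sqrt n$, $\epsilon>0$, and $h$ in the span of $\mathcal F$,*
$$\max_{m\le b}P(\|S_m\|>x)\le Cb/x^2,\qquad k\max_{m\le b}P(\|S_m\|>\epsilon\sqrt n)\to0, \tag{3.1}$$
$$b^{-1}E\big[\psi(S_b)(h)^2\big]\to EG(h)^2. \tag{3.2}$$

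**Proof of Lemma 3.3.** Under (U) these are immediate, so consider the first case. Uniformly in $x\le\sqrt n$,
$$\alpha_{[x/4]+1}\le Cn\,a(\sqrt n)/x^2=o(b/x^2).$$
Apply Lemma 3.1 with $r=[cx^2/b]$. By tightness, $\Delta\le1/4$ for small $c$ and large $n$. This gives the first bound, which is trivial when $r=0$.

Next take $x=\epsilon\sqrt n/2$ and $r=[uk]$, with $u$ small. The upper limit of the second expression in (3.1) is then at most $4u^{-1}P(\|G\|\ge\epsilon/(16\sqrt u))$. This tends to $0$ with $u$, because $G$ is Gaussian.

By Lemma 3.2, the sum of $k$ independent copies of $S_b(h)/\sqrt n$ converges in law to $G(h)$. By (3.1), the same is true with $\psi(S_b)$ in place of $S_b$. These summands are bounded and infinitesimal, so the normal convergence criterion gives $b^{-1}Var\,\psi(S_b)(h)\to EG(h)^2$. Since $\psi(S_b)(h)/\sqrt b$ converges in law to $G(h)$ with bounded variance, its mean tends to $0$. This proves (3.2). □

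Let $|\cdot|_\delta\le2\|\cdot\|$ be seminorms, possibly depending on $n$. Call $V_n$ *equicontinuous* if $\lim_{\delta\to0}\limsup_nP(|V_n|_\delta>\epsilon)=0$ for all $\epsilon>0$. Here $P$ includes the resampling. Put
$$W_n=n^{-1/2}\sum_{l:\ I_l\le(k-1)b}\sigma_lY_{I_l}.$$

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, the conditional finite dimensional distributions of $Z_n^*$ converge in probability to those of $G$. If $W_n$ is equicontinuous, so is $Z_n^*$.*

**Proof of Lemma 3.4.** Put $\bar Y_i=\psi(Y_i)$ for $i\le(k-1)b$ and $\bar Y_i=0$ otherwise. Let
$$Z_n^\circ=(kb)^{-1/2}\sum_l(\bar Y_{I_l}-E^*\bar Y_{I_l}).$$
We first show that $\|Z_n^*-Z_n^\circ\|\to0$ in probability.

By (3.1), with probability tending to $1$ no resampled block is truncated. The expected number of $l$ with $I_l>(k-1)b$ is at most $2$, and each such block is $O_P(\sqrt b)$. So only the centerings need to be compared.

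Fix $0\le s<b$, and put $V_j=S_{jb,jb+s}$ and $U_j=S_{jb+s,(j+1)b}$. Then $Y_{jb+s+1}=U_j+V_{j+1}$. The vector $\psi(y+z)-\psi(y)-\psi(z)$ has norm at most $3\sqrt n$, and vanishes if $\|y\|,\|z\|\le\sqrt n/2$. Telescoping and (3.1) therefore give, uniformly in $s$,
$$E\Big\|\sum_{j=0}^{k-2}\psi(U_j+V_{j+1})-\sum_{j=0}^{k-2}\psi(V_j+U_j)\Big\|=o(\sqrt n).$$
The second sum does not depend on $s$, and equals $S_n+o_P(\sqrt n)$. Averaging over $s$ gives $kE^*\bar Y_{I_1}=(kb/n)S_n+o_P(\sqrt n)$, as required.

For bounded continuous $g$, mixing and $b=o(n)$ give
$$n^{-1}\sum_ig\big(\bar Y_i(h)/\sqrt b\big)\to Eg(G(h))\quad\text{in probability}.$$
By (3.2) the squares of the arguments are uniformly integrable, so this extends to continuous $g$ of quadratic growth. Hence the conditional variance of $Z_n^\circ(h)$ converges and the conditional Lindeberg condition holds, both in probability. This proves the first claim.

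Let $W_n^\circ=n^{-1/2}\sum_l\sigma_l\bar Y_{I_l}$, which equals $W_n$ with probability tending to $1$. On the event $\{P^*(|W_n^\circ|_\delta>\epsilon)\le1/24\}$, symmetrization and (F2) give
$$E^*|Z_n^\circ|_\delta\le C\epsilon+Cn^{-1/2}E^*\max_l\|\bar Y_{I_l}\|.$$
The last term tends to $0$ in mean by (3.1). The complementary event has probability at most $24P(|W_n^\circ|_\delta>\epsilon)$. □

The blocks in $W_n$ may overlap, so we sort them into *layers*. Divide $(0,(k-1)b]$ into segments of length $b$. A block has *level* $u$ if it is the $u$-th block drawn that starts in its segment. For $v=0,1,2$, layer $(u,v)$ consists of the blocks of level $u$ whose segment number is $v$ modulo $3$.

Blocks in one layer are at distance at least $b$. The size $r_{uv}$ of a layer satisfies $Er_{uv}\le k/u!$. Hence
$$E\sum_{u,v}u\sqrt{r_{uv}/k}\le C,\qquad P(\text{some level exceeds }\log n)\to0. \tag{3.3}$$
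Put $\Phi(r)=\int_0^{\sqrt n}\min\{1,rP(\|S_b\|>x)\}\,dx$. This bounds the expected maximum norm of any $r$ truncated blocks. By (3.1), $\Phi(r)\le C\sqrt{rb}$ and $\Phi(k)=o(\sqrt n)$. Dominated convergence in $u$ gives
$$E\sum_{u,v}\Phi(r_{uv})=o(\sqrt n). \tag{3.4}$$

Under $\alpha$-mixing, (F3) is of no use. The next lemma replaces it. It turns a polynomially small tail probability into a bound over polynomially many functions, at the price of a constant factor. The covariance step is a Hilbert space inequality of the kind used by Dehling and Philipp (1982).

**Lemma 3.5.** *Let $\zeta_1,\dots,\zeta_K$, $K\le n$, be random functions on a set $T$ with $|T|\le n^A$. Suppose that for each $j$ the mixing coefficient between $(\zeta_i)_{i\le j}$ and $(\zeta_i)_{i>j}$ is at most $\alpha$, where $K\alpha\le Cn^{-\gamma}$. Suppose also that for every $t$,*
$$P\Big(\max_{i\le j}|\zeta_i(t)+\dots+\zeta_j(t)|>x\Big)\le Cn^{-\gamma}.$$
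*Then there is $C_1=C_1(A,\gamma)$ such that, with probability $1-O(n^{-\gamma/4})$,*
$$\max_t\Big|\sum_j\zeta_j(t)\Big|\le C_1\Big(x+\max_{j,t}|\zeta_j(t)|\Big).$$

**Proof of Lemma 3.5.** For an interval $B$ of indices, let $c_t(B)$ be the largest number of disjoint subintervals on each of which $|\sum\zeta_j(t)|>x$. Put $D_r(B)=\{t:c_t(B)\ge2^r\}$ and $N_r=|D_r([1,K])|$. Fix $r$ and $s>0$, and define vectors in $\mathbb R^T$ as follows.

- $u_j$ is the indicator of $D_r([1,j])\setminus D_r([1,j-1])$ if $|D_r([1,j])|\le s$, and $0$ otherwise.
- $v_j$ is the indicator of $D_r((j,K])$ if $|D_r((j,K])|\le s$, and $0$ otherwise.

If $c_t([1,K])\ge2^{r+1}$, then $2^r$ of the subintervals remain after the first $j$ with $c_t([1,j])\ge2^r$. So on $\{N_r\le s\}$ we have $N_{r+1}\le\sum_j\langle u_j,v_j\rangle$.

We always have $\sum_{j,t}u_j(t)\le s$, and $Ev_j(t)\le Cn^{-\gamma}$. Thus $\sum_j\langle Eu_j,Ev_j\rangle\le Cn^{-\gamma}s$. Both $u_j$ and $v_j$ have squared Euclidean norm at most $s$. Averaging over a sign vector $\sigma\in\{\pm1\}^T$, (F1) and Khintchine's inequality give
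$$\sum_tCov(u_j(t),v_j(t))=E_\sigma Cov\big(\langle\sigma,u_j\rangle,\langle\sigma,v_j\rangle\big)\le C_p\,\alpha^{1-2/p}s .$$
For large $p$ we have $K\alpha^{1-2/p}\le Cn^{-\gamma/2}$. Hence $E[N_{r+1};N_r\le s]\le Cn^{-\gamma/2}s$, and
$$P(N_r\le s,\ N_{r+1}>n^{-\gamma/4}s)\le Cn^{-\gamma/4}.$$

Start from $s=n^A$ and iterate. For $r=[4A/\gamma]+1$ we get $N_r=0$ with the stated probability. On this event, fix $t$ and cut $[1,K]$ each time the current sum first exceeds $x$ in absolute value. There are fewer than $2^r$ cuts, so $C_1=2^r$ will do. □

In the setting of Theorem 2.3, let $\mathcal T_n=\{0,1/n,\dots,1\}^d$. Given a multiple $L$ of $b$, put $K=\lceil n/L\rceil$. Write $W_n=\sum_{j\le K}\zeta_j$, where $\zeta_j$ collects the terms with $I_l\in((j-1)L,jL]$.

**Lemma 3.6.** *In that setting, assume the hypotheses of Lemma 3.3, with $G$ continuous. Suppose that $K\alpha_L=O(n^{-\gamma})$ and that $\max_j\max_{\mathcal T_n}|\zeta_j|\to0$ in probability. Suppose that for each $\eta>0$ there is a continuous centered Gaussian field $H$, with canonical metric $\varrho$, such that*
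$$P\big(|W_n(t)-W_n(s)|>y\varrho(s,t)+n^{-\gamma}\ \big|\ I\big)\le Ce^{-y^2}+Cn^{-\gamma} \tag{3.5}$$
*for all $s,t\in\mathcal T_n$ and $y>0$, on a set of values of $I$ with probability at least $1-\eta$ for large $n$. Then the MBB is valid.*

**Proof of Lemma 3.6.** Fix $\epsilon>0$ and an $I$ satisfying (3.5). Divide $[0,1]^d$ into finitely many cubes on which the expected oscillation of $H$ is small. Apply (F5) to the grid points of each cube, and unite the resulting sets, shifting the index $m$ by one. For any sufficiently large $m_0$, independent of $n$, we obtain maps $\pi_m:\mathcal T_n\to\mathcal T_n$ with at most $2^{2^m}$ values and
$$\sum_{m\ge m_0}2^{m/2}\varrho(t,\pi_mt)\le\epsilon\qquad(t\in\mathcal T_n).$$

Let $m_1$ be the largest $m$ with $2^{2^{m+1}}\le n^{\gamma/2}$. Use (3.5) with $y=2^{m/2+1}$ for the pairs $(\pi_mt,\pi_{m-1}t)$, $m_0<m\le m_1$, and with $y=2^{m_0/2+1}$ for the pairs $(\pi_{m_0}s,\pi_{m_0}t)$. Outside an event of probability $Ce^{-2^{m_0}}+o(1)$, for all $s,t$,
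$$|W_n(\pi_{m_1}t)-W_n(\pi_{m_1}s)|\le2^{m_0/2+1}\varrho(s,t)+14\epsilon+o(1).$$

With $y=\sqrt{\gamma\log n}$ we have $y\varrho(t,\pi_{m_1}t)\le3\epsilon$. So (3.5) gives
$$P\big(|W_n(t)-W_n(\pi_{m_1}t)|>4\epsilon\mid I\big)\le Cn^{-\gamma}.$$
Given $I$ and the data, the $\zeta_j$ are independent and symmetric. By Lévy's inequality, the functions $\zeta_j(t)-\zeta_j(\pi_{m_1}t)$, with $j$ in one residue class modulo $3$, satisfy the tail hypothesis of Lemma 3.5 with $x=8\epsilon$. Their mixing coefficient is at most $\alpha_L$. Therefore
$$\max_t|W_n(t)-W_n(\pi_{m_1}t)|\le24C_1\epsilon+o_P(1).$$

Since $\epsilon$, $\eta$ and large $m_0$ are arbitrary, $W_n$ is equicontinuous for the Euclidean modulus of continuity on $\mathcal T_n$. By Lemma 3.4, so is $Z_n^*$.

Finally, $Z_n^*+\sqrt{kb/n}\,Z_n=\sqrt{kb}\,(F_n^*-F)$, where $F_n^*$ is the bootstrap distribution function and $F$ is that of $X_0$. By monotonicity, the oscillation of this process on a grid cell is at most its absolute increment along the diagonal plus $O(n^{-1/2})$. As $Z_n$ is equicontinuous, $Z_n^*$ is equicontinuous on the whole cube. Together with finite dimensional convergence, this is validity. □

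We now construct the sequences used for necessity. For $j\ge1$ take increasing even integers $\ell_j$, integers $N_j\ge1$, and numbers $\lambda_j,p_j\in(0,1]$ such that
$$p_j\le Ca(\ell_j),\qquad p_{j+1}\le p_j/2. \tag{3.6}$$
Independently for all $j$ and $u\in\mathbb Z$, declare $(u,u+\ell_j]$ a *candidate of stage $j$* with probability $p_j/\ell_j$, and give it $N_j$ independent signs $\sigma_v$. A candidate is an *episode* if it meets no other candidate of the same or a higher stage. Episodes are disjoint. A given candidate of stage $j$ is rejected with probability at most $2\sum_{i\ge j}p_i\le4p_j$.

Divide $[0,\lambda_j]$ into $N_j$ equal cells. Let $\Lambda_v$ be the tent function with slopes $\pm1$ on the $v$-th cell, and let $t_v$ be the center of that cell. Put
$$F_i(t)=t+\sum_v\sigma_v\Lambda_v(t)\quad\text{or}\quad F_i(t)=t-\sum_v\sigma_v\Lambda_v(t),$$
according as $i$ lies in the first or the second half of an episode of stage $j$. Put $F_i(t)=t$ outside episodes. Given $\{F_i\}$, let the $X_i$ be independent with distribution functions $F_i$. Write $A_j=\ell_j\lambda_j/(4N_j)$.

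The functions $F_i(t)-t$ sum to zero over an episode. Hence
$$S_n=S_n'+g_n-g_0,\qquad S_n'(t)=\sum_{i\le n}\big(1\{X_i\le t\}-F_i(t)\big). \tag{3.7}$$
Here $g_i$ is the sum of $F_{i'}(t)-t$ over the $i'\le i$ in the episode containing $i$, and $g_i=0$ if there is none. At stage $j$ we have $\|g_i\|\le A_j\le\ell_j$.

Let $w_i$ be the number of resampled blocks containing $i$, minus $kb/n$. Then $Z_n^*=Z_n'+D_n$, where
$$Z_n'(t)=\frac1{\sqrt{kb}}\sum_{i\le n}w_i\big(1\{X_i\le t\}-F_i(t)\big),\qquad D_n(t)=\frac1{\sqrt{kb}}\sum_{i\le n}w_i\big(F_i(t)-t\big).$$
Call an episode of stage $j$ in $[1,n]$ *cut* if it contains exactly one of the $2k$ block boundaries, and this boundary lies in its middle half. A cut episode contributes $\sigma_vc_e$ to $\sqrt{kb}\,D_n(t_v)$, where $c_e$ does not depend on $v$ or on the signs, and $A_j/2\le|c_e|\le A_j$.

**Lemma 3.7.** *The sequence $\{X_i\}$ is stationary with uniform marginals, and $\beta_m=O(a(m))$. It satisfies (D) with a continuous limit, and it satisfies (R) if $a(x)=x^{-\nu}$. Suppose that $n=n_j\to\infty$ is such that $\ell_j\le b$ and $kp_j\ge1/2$. Then the number $J$ of cut episodes of stage $j$ satisfies $P(J\ge ckp_j)\ge c$ for large $j$.*

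**Proof of Lemma 3.7.** Uniformity follows from the symmetry of the signs. Suppose that no candidate of length at least $m/4$ covers $[m/2]+1$. Then $(F_i)_{i\le0}$ is determined by the candidates with $u\le[m/2]$, and $(F_i)_{i\ge m}$ by the others. Hence the coefficient of the sequence $(X_i,F_i)$ is at most
$$3\sum_{j:\ \ell_j\ge m/4}p_j\le Ca(m).$$
Similarly, $P(\|g_0\|>x)\le Ca(x)$.

Given $\{F_i\}$, the $X_i$ are independent with densities at most $2$. By the ergodic theorem and the bracketing CLT (van der Vaart and Wellner (1996), Theorem 2.11.9), $S_n'/\sqrt n$ converges to a continuous Gaussian process with covariance $s\wedge t-EF_0(s)F_0(t)$. With (3.7) this gives (D).

If $a(x)=x^{-\nu}$, the averaged conditional variances have variance $O(n^{-\nu}\log n)$, and $P(\|g_0\|>n^{1/4})=O(n^{-\nu/4})$. Lyapunov's estimate for the conditional characteristic function then gives (R).

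Call $u\in[b,n-2b]$ *good* if an episode at $(u,u+\ell_j]$ would be cut. Since $\ell_j\le b$, each such $u$ is good with probability at least $ck\ell_j/n$. There are never more than $Ck\ell_j$ good values. So with probability at least $c$ there are at least $ck\ell_j$ of them.

Given this, the number of candidates at good values is binomial with mean at least $ckp_j\ge c/2$. It is at least half its mean with probability at least $c$. By Markov's inequality, the number rejected exceeds a quarter of that mean with probability at most $16p_j\to0$. □

In the next two proofs, $|z|_\delta=\sup\{|z(f)-z(g)|:\rho(f,g)<\delta\}$ and $\omega(\delta)=E|G|_\delta$. As $G$ is tight and Gaussian, $(\mathcal F,\rho)$ is totally bounded and $\omega(\delta)\to0$. By Lemma 3.4, validity follows once $W_n$ is equicontinuous.

**Proof of Theorem 2.1.** *Sufficiency.* Let $S_m^s$ be the difference of the sums $S_m$ formed from two independent copies of the sequence. We claim that $S^s_{rb}$ can be coupled with a sum $\Sigma_r$ of $r$ independent copies of $S_b^s$ so that
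$$\max_{r\le k}P\big(\|S_{rb}^s-\Sigma_r\|>\epsilon\sqrt{rb}\big)\to0\qquad(\epsilon>0). \tag{3.8}$$

For $j=\lceil\log_2r\rceil,\dots,1$, split every current stretch longer than $2^{j-1}b$ after its first $2^{j-1}b$ observations. By (F3), replace the second part with a copy independent of the first. Do this separately in the two sequences, and independently for different stretches. Step $j$ has at most $r2^{1-j}$ splits, and there are fewer than $r$ splits in all.

Each split changes the sum by a symmetric random measure of total variation at most $2(R+\tilde R)$, where $R,\tilde R$ are the two disagreement indices. The measures within one step are independent. Replace a measure by $0$ when $\max(R,\tilde R)>\sqrt n$. This preserves symmetry, and it has no effect outside an event of probability $Cka(\sqrt n)\to0$. The expected squared total variation is now at most
$$C\sum_{i\le\sqrt n}i\beta_i\le Cn\,a(\sqrt n)=o(b).$$
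By (F4), the expected norm of the total change is at most $\sum_j(r2^{1-j})^{1/2}o(\sqrt b)=o(\sqrt{rb})$. This proves (3.8).

Let $Y_j',Y_j''$ be independent copies of $S_b$. By (D), (3.1), (3.8) and (F2), uniformly in $r\le k$,
$$E\Big|\sum_{j\le r}\big(\psi(Y_j')-\psi(Y_j'')\big)\Big|_\delta\le\big(C\omega(\delta)+o(1)\big)\sqrt{rb}+C\Phi(r).$$
By (D) and (3.1) we also have $|E\psi(S_b)|_\delta\le(\omega(\delta)+o(1))\sqrt b$. Jensen's inequality then yields the same bound for $E|\sum_{j\le r}\sigma_j\psi(Y_j')|_\delta$.

Given $I$, the blocks of layer $(u,v)$ are within total variation distance $r_{uv}\beta_b$ of independent blocks. Since $a(\sqrt n)\ge a(1)/\sqrt n$, the hypothesis gives $b\ge\sqrt n$ eventually, and hence $k\beta_b\to0$. Summing over layers and using (3.1), (3.3) and (3.4), we get
$$\limsup_nE\min\{1,|W_n|_\delta\}\le C\omega(\delta).$$
So $W_n$ is equicontinuous.

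*Necessity.* Suppose that $ka(\sqrt n)\ge c$ along $n=n_j$. Put
$$\ell_j=2[\min(b,\sqrt n)/2],\qquad p_j=b/\ell_j^2,\qquad N_j=\lambda_j=1.$$
Then $p_j\asymp\max(1/b,b/n)\to0$ and $kp_j\ge1/2$. Also $a(\ell_j)\ge c\max(1/b,b/n)$. So (3.6) holds along a subsequence.

Given $I$ and the positions of the candidates, $D_n(1/2)$ is a sum of random signs. Its variance is at least $JA_j^2/(4kb)$, which exceeds $c$ with probability at least $c$ by Lemma 3.7. By the Paley–Zygmund inequality, $D_n(1/2)$ does not tend to $0$ in probability.

Put $v_i=F_i(1/2)(1-F_i(1/2))$ and $\tau^2=Ev_0=EG(1/2)^2$. The $w_i$ are centered binomial variables, with $Ew_i^2\to1$ and $Ew_i^4\le C$. Moreover $Cov(w_i^2,w_{i'}^2)=O(1/k)$ when $i,i'$ are at circular distance at least $b$. The $v_i$ are mixing and independent of the weights. Hence
$$\frac1{kb}\sum w_i^2v_i\to\tau^2,\qquad \frac{\max|w_i|}{\sqrt n}\to0\qquad\text{in probability}.$$
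Applying the CLT given $I$ and $\{F_i\}$, we get
$$Ee^{i\theta Z_n^*(1/2)}=e^{-\theta^2\tau^2/2}\,Ee^{i\theta D_n(1/2)}+o(1).$$
Validity would therefore force $D_n(1/2)\to0$, a contradiction. □

**Proof of Theorem 2.2.** *Sufficiency.* By (U) there is a bounded nondecreasing function $\kappa$ with $\kappa(0+)=0$ such that
$$E[\|S_m\|;B]\le\kappa(P(B))\sqrt{mP(B)}\qquad\text{for all }m\text{ and all events }B.$$
Use (F3) to replace a block of length $b$ by a copy independent of the past. The part with indices in $[2^i,2^{i+1})$ changes only if $R\ge2^i$. So the expected norm of the change is at most
$$2\sum_{2^i\le b}\kappa(\beta_{2^i})\sqrt{2^i\beta_{2^i}}\le C\sqrt{b\,a(b)}\sum_{2^i\le b}\kappa(\beta_{2^i})(2^i/b)^{(1-\nu)/2}=o\big(\sqrt{b/k}\big).$$
The same bound holds if a gap separates the block from the past.

Apply this to the blocks in turn. Any $r\le k$ disjoint blocks can then be replaced by independent copies $Y_j'$, with total expected error $o(\sqrt{rb})$. We do so once for a layer and once for $r$ adjacent blocks. Symmetrization gives
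$$E\Big|\sum_{j\le r}\sigma_jY_j'\Big|_\delta\le2E\Big|\sum_{j\le r}Y_j'\Big|_\delta\le2E|S_{rb}|_\delta+o(\sqrt{rb})\le\big(2\omega(\delta)+o(1)\big)\sqrt{rb}.$$
By (3.3), $\limsup_nE|W_n|_\delta\le C\omega(\delta)$.

*Necessity.* Suppose that $ka(b)$ is unbounded, and put $m=\min(b,k)$. Since $ba(b)\to\infty$, we have $ma(b)\to\infty$ along a subsequence. For $n=n_j$ in this subsequence, put
$$N_j=\lceil e^{j^6}\rceil,\qquad \ell_j=2[b/2],\qquad p_j=N_j^2/m,\qquad \lambda_j=j^{-2}\sqrt{m/b}.$$
Choose $n_j$ so large that (3.6) holds. Then $kp_j\ge N_j^2$ and $p_jA_j^2/\ell_j\asymp j^{-4}$.

We check (U), for arbitrary $n$. Stage $j$ contributes to $g_n-g_0$ only through episodes containing $0$ or $n$. Each is present with probability at most $p_j$, and contributes at most $A_j\min(1,2n/\ell_j)$ in norm. So the contribution of stage $j$ to $(g_n-g_0)/\sqrt n$ has $L^2$ norm at most $Cj^{-2}$, and tends to $0$ for fixed $j$. Thus $\|g_n-g_0\|/\sqrt n\to0$ in $L^2$. Symmetrization, (F4) and Kahane's inequality give $E\|S_n'\|^4\le Cn^2$. Hence (U) holds. In the same way, $E\|Z_n'\|\le C$.

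Now let $n=n_j$. Condition on $I$, on the positions of all candidates, and on all signs except those of the cut episodes of stage $j$. Suppose that $J\ge ckp_j\ge cN_j^2$. The variables $\sqrt{kb}\,D_n(t_v)$, $v\le N_j$, are then independent. Each is a constant plus a sum of $J$ random signs with coefficients between $A_j/2$ and $A_j$.

By symmetry and the Berry–Esseen theorem, each exceeds $cA_j\sqrt{J\log N_j}$ in absolute value with probability at least $N_j^{-1/2}$. Therefore, with probability bounded away from $0$,
$$\|D_n\|\ge cA_j\sqrt{p_j\log N_j/b}\ge cj .$$
So $\|Z_n^*\|$ is not tight, and the MBB is not valid. □

**Proof of Theorem 2.3.** Let $h=1_{[0,t]}-1_{[0,s]}$ and $\rho=\rho(s,t)$. All bounds are uniform in $s,t$, and $\gamma>0$ may decrease from line to line. In each case the hypotheses of Lemma 3.3 hold, and we apply Lemma 3.6.

*Cases (a) and (b).* Here $b\ge\sqrt n$ and $k\alpha_b=O(n^{-\gamma})$. We first show that
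$$|\varphi_{rb}(\theta)-\varphi_b(\theta)^r|\le Cn^{-\gamma}\qquad(r\le k,\ |\theta|\le n^\gamma). \tag{3.9}$$
In case (a) this is Lemma 3.2.

In case (b), take $q=[bn^{-\kappa}]$, with $\kappa>0$ so small that $k\alpha_q=O(n^{-\kappa})$. Let $V$ be $n^{-1/2}$ times the sum of the last $q$ centered terms of each of $r$ adjacent blocks. By (F1) and (U),
$$|1-Ee^{i\theta V}|\le r|1-\varphi_q(\theta)|+Cr\alpha_q\le C(1+\theta^2)n^{-\kappa}.$$
So $E|e^{i\theta V}-1|\le C(1+|\theta|)n^{-\kappa/2}$, and the same holds for independent blocks. Once $V$ is removed, the characteristic function is within $Cr\alpha_q$ of $\varphi_{b-q}^r$. This proves (3.9).

Fix $I$ and the signs. Let $V$ now be $n^{-1/2}$ times the sum, evaluated at $h$, of the $r$ blocks that have a given sign in a given layer. By (F1), (3.9) and (R), its characteristic function is within $Cn^{-\gamma}$ of that of $N(0,rb\rho^2/n)$ for $|\theta|\le n^\gamma$.

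Consider the trapezoid equal to $1$ on $[-x,x]$ and to $0$ outside $[-x-\eta,x+\eta]$. Its Fourier transform is bounded by $\min\{2x+\eta,\,2/|\theta|,\,4/(\eta\theta^2)\}$. Take $\eta=n^{-\gamma/2}$ and note that $|V|\le2\sqrt n$. Fourier inversion gives
$$P\big(|V|>z\rho\sqrt{2r/k}+n^{-\gamma/2}\big)\le2e^{-z^2}+Cn^{-\gamma/2}.$$
Use $z=y+u$ at level $u$, and sum over the layers and both signs. By (3.3), this gives (3.5) with $H$ a multiple of $G$.

Take $L=b$. Then $\sqrt n\max_j\|\zeta_j\|$ is at most the sum over layers of the largest block norm. This is $o_P(\sqrt n)$ by (3.1) and (3.4). So Lemma 3.6 applies.

*Case (c).* We may assume $\nu<1$ and $p\le3$. Put $v_m=EZ_m(h)^2$. Separate the first $q=\lceil\sqrt m\rceil$ terms of $S_{m,2m}$. By (F1) and (M),
$$|v_{2m}-v_m|=m^{-1}\big|Cov(S_m(h),S_{m,2m}(h))\big|\le C\big(\sqrt{q/m}+\alpha_q^{1-2/p}\big).$$
Since $v_m\to\rho^2$, summing along $m,2m,4m,\dots$ gives
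$$|v_m-\rho^2|\le Cm^{-\gamma_0}\qquad\text{for some }\gamma_0>0. \tag{3.10}$$

This implies (R). Indeed, take $m=[n^{1-\nu/4}]$ and $r=[n/m]$. Then $|\varphi_n-\varphi_{rm}|\le C|\theta|\sqrt{m/n}$, and Lemma 3.2 gives $|\varphi_{rm}-\varphi_m^r|\le C(1+\theta^2)n^{-\nu/4}$. Taylor's formula, (M) and (3.10) give
$$|\varphi_m^r-e^{-\theta^2\rho^2/2}|\le C(1+\theta^4)\big(m^{-\gamma_0}+r^{1-p/2}\big).$$
Thus case (a) covers any subsequence with $b\ge n^{1-\nu/4}$. We may therefore assume $k\ge n^{\nu/4}/2$.

Fix $I$ with all levels at most $\log n$. Let $Q=n^{-1}\sum Y_{I_l}(h)^2$, summed over the blocks in $W_n$. Truncate each $Y_{I_l}(h)^2/b$ at $n^\kappa$. By (M), the discarded part of $Q$ has mean $O(n^{-\kappa(p/2-1)})$. By (F1), the rest has variance $O(n^{2\kappa}k^{-\nu}\log n)$. For small $\kappa$ we obtain
$$P(Q>v_b+n^{-\gamma}\mid I)\le Cn^{-\gamma}.$$
We also have $v_b\le Cb|t-s|$. Together with (3.10), this gives
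$$v_b\le\rho^2+C|t-s|^{\gamma_0/(1+\gamma_0)}.$$

Given the data, Hoeffding's inequality bounds the probability of $|W_n(h)|>y\sqrt{2Q}$ by $2e^{-y^2}$. Using this for $y\le\log n$, and monotonicity for larger $y$, we get (3.5). Here $H$ is a multiple of the sum of $G$ and an independent fractional Brownian field.

Finally take $L=b\lceil kn^{-\nu/8}\rceil$. Then $K\asymp n^{\nu/8}$ and $K\alpha_L=O(n^{-\gamma})$. Each $\zeta_j$ involves at most $(L/b)\log n$ blocks. The sub-Gaussian maximal inequality for the signs and (M) give
$$E\Big(\max_{\mathcal T_n}|\zeta_j|^p\,\Big|\,I\Big)\le C(\log n)^pK^{-p/2}.$$
The sum over $j\le K$ tends to $0$ because $p>2$. So Lemma 3.6 applies.

The last assertion follows from the two necessity proofs, since their examples satisfy (R) by Lemma 3.7. □

**Proof of Corollary 2.1.** Condition (D) holds with a continuous limit by Rio (2017), Theorems 7.2 and 7.3. It remains to check (M), and we may assume $\nu\le2$. Lemma 3.1 with $r=[c\min(x^2/m,x^\nu)]$ gives
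$$P(\|S_m\|>x)\le Cm/x^2\qquad(x>0),$$
because $\|S_m\|\le m$ and $x^{-\nu}\le m/x^2$ for $1\le x\le m$.

Let $\sqrt m\le x\le m$, $q=[x]$ and $r=[m/q]$. By Lemma 3.1 again, $P(\max_{j\le r}\|S_{jq}\|>x/2)\le Cm/x^2$. If $\|S_m\|>4x$, there is a first $j\le r$ with $\|S_{jq}\|>x/2$, and then $\|S_{(j+1)q,m}\|>x$. Mixing gives
$$P(\|S_m\|>4x)\le C(m/x^2)^2+r\alpha_q .$$
Putting $x=y\sqrt m$, we find $P(\|Z_m\|>4y)\le Cy^{-1-\nu}$. So (M) holds for $2<p<1+\nu$, and Theorem 2.3 (c) applies. □

## REFERENCES

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory,* Mathematical Centre Tracts 112.

Bücher, A. (2015). "A note on weak convergence of the sequential multivariate empirical process under strong mixing," *Journal of Theoretical Probability,* **28** 1028-1037.

Bühlmann, P. (1994). "Blockwise bootstrapped empirical process for stationary sequences," *The Annals of Statistics,* **22** 995-1012.

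Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). "The empirical process of strongly mixing data," arXiv:2612.26461.

Dehling, H. and Philipp, W. (1982). "Almost sure invariance principles for weakly dependent vector-valued random variables," *The Annals of Probability,* **10** 689-701.

Giné, E. and Zinn, J. (1990). "Bootstrapping general empirical measures," *The Annals of Probability,* **18** 851-869.

Goldstein, S. (1979). "Maximal coupling," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete,* **46** 193-204.

Kim, T. Y. (1999). "Block bootstrapped empirical process for dependent sequences," *Journal of the Korean Statistical Society,* **28** 253-264.

Künsch, H. R. (1989). "The jackknife and the bootstrap for general stationary observations," *The Annals of Statistics,* **17** 1217-1241.

Lahiri, S. N. (1993). "On the moving block bootstrap under long range dependence," *Statistics and Probability Letters,* **18** 405-413.

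Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces,* Springer.

Naik-Nimbalkar, U. V. and Rajarshi, M. B. (1994). "Validity of blockwise bootstrap for empirical processes with stationary observations," *The Annals of Statistics,* **22** 980-994.

Peligrad, M. (1998). "On the blockwise bootstrap for empirical processes for stationary sequences," *The Annals of Probability,* **26** 877-901.

Pisier, G. (1984). "Remarques sur les classes de Vapnik-Červonenkis," *Annales de l'Institut Henri Poincaré B,* **20** 287-298.

Radulović, D. (1996a). "The bootstrap of the mean for strong mixing sequences under minimal conditions," *Statistics and Probability Letters,* **28** 65-72.

Radulović, D. (1996b). "The bootstrap for empirical processes based on stationary observations," *Stochastic Processes and their Applications,* **65** 259-279.

Radulović, D. (1998). "The bootstrap of empirical processes for α-mixing sequences," in *High Dimensional Probability,* Birkhäuser.

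Radulović, D. and Wegkamp, M. (2018). "Weak convergence of stationary empirical processes," *Journal of Statistical Planning and Inference,* **194** 75-84.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes,* Springer.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes,* 2nd edition, Springer.

Tewes, J., Politis, D. N. and Nordman, D. J. (2019). "Convolved subsampling estimation with applications to block bootstrap," *The Annals of Statistics,* **47** 468-496.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes,* Springer.
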